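# The Burn-In of Active Learning: Near-Matching Bounds for Online Input Design in Stable ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how long an experiment must be before online input design can identify an unknown ARX system at the rate of the E-optimal periodic input. We consider asymptotically stable systems with Gaussian noise, known orders and a known horizon. We give an algorithm that attains this rate, up to a universal constant, once the horizon exceeds $\tau(n_x+n_u^2)$ times logarithmic factors. Here $n_x$ is the number of covariates, $n_u$ the number of inputs and $\tau$ a mixing time. No other property of the system enters. Up to the logarithms, no algorithm improves this threshold in the worst case. The examples that show this are first-order systems with at least as many outputs as inputs and sufficiently large input power. For similar systems with many inputs, designing the input once from a white noise pilot requires order $\tau^2n_u^2$ samples.

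**Keywords:** Input Design, Finite Sample Identification, Lower Bounds

## I. Introduction

A well-chosen input can greatly reduce the error in identifying a dynamical system, but the best input depends on the system itself. Chatzikiriakos, Song, Rank and Iannelli [1], building on [2], learn this input online for autoregressive systems with exogenous inputs (ARX). Their error bound applies after a system-dependent burn-in time inherited from [2]. They also stress the benefit of episodes whose length does not grow with the number of inputs. This raises the question of how short the burn-in can be, and how it must depend on the number of inputs. We first review the related literature.

*Classical input design:* Optimal input spectra are treated in [3], and adaptive designs for ARX systems are shown to be asymptotically optimal in [4]. These results do not say when adaptation starts to pay off. For regression with known regressors, Sagnol and Pauwels [5] rewrite Bayes A-optimal design as a group lasso. We use a matrix version of their identity.

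*Finite sample identification and active learning:* Identification under random excitation is analyzed in [6], [7]. The active algorithms of [1], [2], [8] optimize the input for an estimated model. Their analyses wait until that model is accurate, so the burn-in depends polynomially on the sensitivity of the design problem. Even for a symmetric state matrix with spectral radius $\rho$, the bound in [2, Section 3] contains $(1-\rho)^{-2}$ and $(1-\rho)^{-4}$. Ito and Proutiere [9] design the best conditionally centered input from a white noise pilot. They require a state reset and a pilot error that is small relative to a power of the Gramian norm. Finite model classes are treated in [10]. The lower bounds in [2], [8]–[10] describe the error under the best input. To our knowledge, the time needed to find that input has not been determined.

### A. Contribution

We prove three results for stable Gaussian ARX systems of known orders.

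1. With a known horizon $T$, the E-optimal rate is attainable up to a universal constant when $T\ge C\tau(n_x+n_u^2)\log^5(T/\delta)$, where $\delta$ is the failure probability (Theorem 1). The error bound has no log-determinant term, unlike [1, Theorem 1].
2. Every algorithm, including those that use feedback, needs order $\tau(n_x+n_u^2)$ samples in the worst case (Theorem 2). This holds for first-order systems with $n_y\ge\max\{n_u,2\}$ outputs and sufficiently large input power.
3. An algorithm that designs its input once from a white noise pilot needs order $\tau^2n_u^2$ samples in the worst case (Theorem 3). This holds in the same setting when $n_y>2n_u$ and $n_u$ exceeds a constant.

The frequency response has $n_xn_u$ entries at each frequency, yet this product does not appear in the burn-in. The reason is that our algorithm does not design from an accurate model. It writes the design as a bilinear game and measures the gradients on the plant.

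The idea that sampling turns a product of dimensions into a sum comes from sublinear optimization [11]. We combine it with stochastic and optimistic saddle point methods [12]–[14] and matrix exponential weights [15]. The $n_u^2$ term in the lower bounds adapts the Gaussian prior argument for linear bandits in [16].

### B. Notation

Universal positive constants are denoted by $c$ and $C$ and may change between occurrences. We write $[k]=\{0,\dots,k-1\}$, $\mathrm j$ for the imaginary unit and $M^{\mathsf H}$ for the conjugate transpose. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a family $Y=(Y_\ell)$, $\|Y\|_\kappa$ is the Schatten $\kappa$-norm of the block diagonal matrix with blocks $Y_\ell$. Complex spaces are treated as real spaces with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^{\mathsf H}Y)$.

## II. Preliminaries and problem statement

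Consider the ARX system

$$y_t=\sum_{i=1}^pA_iy_{t-i}+\sum_{i=1}^qB_iu_{t-i}+\Sigma_w^{1/2}w_t=\theta^*x_t+\Sigma_w^{1/2}w_t,\tag{1}$$

with $y_t\in\mathbb R^{n_y}$, $u_t\in\mathbb R^{n_u}$, $\Sigma_w\succ0$ and independent $w_t\sim\mathcal N(0,I)$. The covariate $x_t$ stacks the last $p$ outputs and $q$ inputs. We abbreviate $n=n_x=pn_y+qn_u$ and $m=n_u$. As in [1], [7], the covariates obey a recursion in companion form,

$$x_{t+1}=\mathcal Ax_t+\mathcal B_uu_t+\mathcal B_ww_t,\qquad x_0=0.\tag{2}$$

**Assumption 1.** The spectral radius satisfies $\rho(\mathcal A)<1$.

An algorithm chooses $u_t$ from $y_0,\dots,y_t$, the past inputs and private randomness. After observing $y_T$ it returns $\hat\theta_T$. It is *admissible* if $\mathbb E\sum_{t<T}\|u_t\|^2\le\gamma^2T$ on every stable system, where $\gamma>0$ is given.

Let $\Gamma_\infty(\mathcal A,\mathcal B)=\sum_{t\ge0}\mathcal A^t\mathcal B\mathcal B^\top(\mathcal A^t)^\top$ and $\Gamma_w=\Gamma_\infty(\mathcal A,\mathcal B_w)$. For a periodic input $u$, let $x^u$ be the periodic noise-free response and $\Gamma^u$ the time average of $x^u_t(x_t^u)^\top$. The E-optimal value is

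$$\Lambda^*=\sup_u\lambda_{\min}(\Gamma_w+\Gamma^u),\tag{3}$$

where $u$ ranges over inputs of any period with average power at most $\gamma^2$. The *burn-in* is the horizon from which an admissible algorithm can guarantee, with probability $1-\delta$,

$$\|\hat\theta_T-\theta^*\|^2\le C\,\|\Sigma_w\|\,\frac{n+\log(1/\delta)}{T\Lambda^*}.\tag{4}$$

Up to the noise scale, the bound of [1, Theorem 1] has this form. It has an additional log-determinant in the numerator, and a finite-period quantity no larger than $\Lambda^*$ in the denominator.

Under white noise of power $\gamma^2/2$, the stationary covariance is

$$\Gamma_0=\Gamma_w+\tfrac{\gamma^2}{2m}\Gamma_\infty(\mathcal A,\mathcal B_u).$$

It is positive definite because each pair $(y_t,u_t)$ has a nonsingular innovation. We define the *mixing time*

$$\tau=\min\{t\ge1:\ \mathcal A^t\Gamma_0(\mathcal A^t)^\top\preceq\tfrac14\Gamma_0\}.\tag{5}$$

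Put $G(\omega)=\frac{\gamma}{\sqrt2}(e^{\mathrm j\omega}I-\mathcal A)^{-1}\mathcal B_u$. The Lyapunov equation gives $\mathcal A\Gamma_0\mathcal A^\top\preceq\Gamma_0$ and $\frac{\gamma^2}{2m}\mathcal B_u\mathcal B_u^\top\preceq\Gamma_0$. Hence

$$\|\Gamma_0^{-1/2}\mathcal A^t\Gamma_0^{1/2}\|\le2^{-\lfloor t/\tau\rfloor},\qquad\|\Gamma_0^{-1/2}G(\omega)\|\le2\tau\sqrt m.\tag{6}$$

The mixing time has a bound that involves no gain or condition number.

**Lemma 1.** If Assumption 1 holds and the minimal polynomial of $\mathcal A$ has degree $d$, then $\tau\le8d/(1-\rho(\mathcal A))$.

*Proof.* The matrix $\Gamma_0$ is a sum of Gramians $\Gamma_\infty(\mathcal A,b)$ of single columns $b$. Fix one. Its range is an invariant subspace of dimension at most $d$. In coordinates on this subspace in which the Gramian is $I$, the map $\mathcal A$ becomes a contraction $D$.

The stationary process driven by $b$ has autocovariances $D^t$. Its spectral density is positive semidefinite with trace at most $\kappa_0=d(1+\rho(\mathcal A))/(1-\rho(\mathcal A))$. Its covariance matrix $\mathsf T$ over times $0,\dots,t$ therefore satisfies $\mathsf T^2\preceq\kappa_0\mathsf T$. The leading block reads $\sum_{i=0}^t(D^i)^\top D^i\preceq\kappa_0I$. Since $D$ is a contraction, $(t+1)\|D^t\|^2\le\kappa_0$. Take $t=\lfloor4\kappa_0\rfloor$ and sum over the columns. ∎

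## III. Active learning for ARX systems

Fix $\delta\in(0,1/2]$ and set

$$L=\lceil\log(T/\delta)\rceil,\quad h=L(m+n/m),\quad R=\lceil Lh\rceil,\quad J=32L,\quad C_1=4\cdot10^4.$$

Let $N_0=C(n+L)$ with a sufficiently large integer $C$, and put

$$N=N_0+m^2+(3L+1)J(2mR+N_0)\le C(n+m^2)L^4,\qquad k=\lfloor T/(8N)\rfloor.$$

We use the frequencies $\omega_\ell=\pi(2\ell+1)/(2k)$, $\ell\in[k]$, and write $G_\ell=G(\omega_\ell)$. The signals $e^{\pm\mathrm j\omega_\ell t}$ form an orthogonal basis on any $2k$ consecutive times.

A *probe* with amplitudes $a=(a_\ell)$, $a_\ell\in\mathbb C^m$, applies

$$u_t=\gamma\sum_\ell\operatorname{Re}(a_\ell e^{\mathrm j\omega_\ell t})+u_t^{\rm w},\qquad u^{\rm w}_t\overset{\text{i.i.d.}}{\sim}\mathcal N\big(0,\tfrac{\gamma^2}{2m}I\big),\tag{7}$$

at local times $-2k\le t<2k$. It records $(x_t,y_t)$ for $t\in[2k]$ only. The state is not reset. The expected power is $\gamma^2(\|a\|^2+1)/2$, where $\|a\|^2=\sum_\ell\|a_\ell\|^2$. The periodic response to the sinusoids and the measured Fourier coefficients are

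$$\bar x_t=\sqrt2\sum_\ell\operatorname{Re}(G_\ell a_\ell e^{\mathrm j\omega_\ell t}),\qquad\check x_\ell=\frac1{\sqrt2\,k}\sum_{t\in[2k]}x_te^{-\mathrm j\omega_\ell t}.$$

A *design* is a family of Hermitian matrices $U_\ell\succeq0$ with $\sum_\ell\operatorname{Tr}U_\ell\le1$. Its covariance is

$$\Gamma(U)=\Gamma_0+\sum_\ell\operatorname{Re}(G_\ell U_\ell G_\ell^{\mathsf H}).$$

A *$U$-probe* draws independent circular Gaussian amplitudes $a_\ell\sim\mathcal{CN}(0,U_\ell)$. Designs of any rank can be played in this way, so we do not use the rank-one statement [1, Theorem 2].

**Algorithm 1** (requires $T$, $\delta$, $\gamma^2$)

1. Run $N_0$ probes with $a=0$. Let $\hat S_\ell$ be the average of $\operatorname{Re}(\check x_\ell\check x_\ell^{\mathsf H})$. Set $\hat\Gamma_0=\sum_\ell\hat S_\ell$, $P=\hat\Gamma_0^{-1/2}$ and $\lambda_0=\lambda_{\min}(\hat\Gamma_0)/2$.
2. Let $\hat G$ be the average of $m$ calls of $\mathrm{Sweep}(I/\sqrt n)$.
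3. For each $\lambda\in\{\lambda_0,2\lambda_0,\dots,2^{3L}\lambda_0\}$, set $\mu=\lambda/(4C_1)$ and do the following for $i=1,\dots,J$.
   - Let $W_i$ be $\exp(-H_1-\dots-H_{i-1})$ normalized to trace one.
   - Set $U^i=\mathrm{Match}((\lambda W_i)^{1/2})$.
   - Run $N_0$ $U^i$-probes. Let $\hat\Gamma_i$ be the average of $x_0x_0^\top$ (in local time), and set $H_i=\hat\Gamma_i(\hat\Gamma_i+\mu I)^{-1}$.
4. Select the $\lambda$ with the largest $\lambda_{\min}(\sum_{i=1}^J\hat\Gamma_i)$. Let $\bar U$ be the average of its designs $U^i$.
5. Run $N$ $\bar U$-probes and return the least squares estimate from their recorded samples.

For $Z\in\mathbb R^{n\times n}$ with $\|Z\|_F\le1$, the routine $\mathrm{Sweep}(Z)$ sets

$$\nu_\ell=\tfrac12\operatorname{Tr}(Z^\top P\hat S_\ell PZ)+\tfrac1{2k},\qquad\text{so that }\sum_\ell\nu_\ell\le1.\tag{8}$$

For each coordinate vector $e_i\in\mathbb R^m$, it runs one probe with $a_\ell=\sqrt{\nu_\ell}\,e_i$ for all $\ell$. It returns the matrices $\tilde G_\ell$ whose $i$-th column is $\check x_\ell/\sqrt{\nu_\ell}$. Thus a sweep spends power at the frequencies where the directions $Z$ are noisy.

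The routine Match uses $2mR$ probes and is defined in Section III-B. Steps 1–4 use $N$ probes, so the algorithm takes $8Nk\le T$ time steps. It applies zero input afterwards, and also stops if $k=0$ or $\hat\Gamma_0$ is singular. Every probe has $\mathbb E\|a\|^2\le1$, so the algorithm is admissible.

**Assumption 2.** $T\ge C_2\,\tau(n+m^2)\log^5(T/\delta)$ for a sufficiently large universal constant $C_2$.

Assumptions 1 and 2 are in force throughout this section. Write $|x|_0=\|\Gamma_0^{-1/2}x\|$. Since $k\ge10\tau L$ and $T\ge8Nk$, the bounds (6) give

$$|\mathcal A^tx|_0\le\varepsilon|x|_0\ \text{ for } t\ge k,\quad\varepsilon:=(\delta/T)^6,\qquad|\bar x_t|_0\le2\sqrt2\,\tau\sqrt{mk}\,\|a\|\le T^2\|a\|.\tag{9}$$

### A. Reduction to independent probes

In the *ideal experiment*, the state at local time $0$ of each probe is replaced by $\bar x_0$ plus an independent $\mathcal N(0,\Gamma_0)$ vector.

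**Lemma 2.** The real and ideal experiments can be coupled so that all recorded data agree with probability at least $1-\delta/10$.

*Proof.* Condition on the past and on $a$, and let $e=x_{-2k}-\bar x_{-2k}$. In the real experiment,

$$x_0-\bar x_0\sim\mathcal N\big(\mathcal A^{2k}e,\ \Gamma_0-\mathcal A^{2k}\Gamma_0(\mathcal A^{2k})^\top\big).$$

By (9), the relative entropy of this law with respect to $\mathcal N(0,\Gamma_0)$ is at most $\varepsilon^2(|e|_0^2+n)/2$. By Pinsker's inequality, the total variation distance is at most $\varepsilon(|e|_0+\sqrt n)$.

Couple the probes successively, using the same noise in the recorded windows. In the ideal experiment $\mathbb E|e|_0\le2T^2+\sqrt n$. There are at most $T$ probes, so the probability of a first disagreement is at most $4T^3\varepsilon\le\delta/10$. ∎

From now on we work in the ideal experiment. In each recorded window, $x_t-\bar x_t$ is a stationary Gaussian process that is independent of $a$ and of the past. By Parseval's identity,

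$$\check x_\ell=G_\ell a_\ell+\xi_\ell,\qquad S_\ell:=\mathbb E\operatorname{Re}(\xi_\ell\xi_\ell^{\mathsf H}),\qquad\sum_\ell S_\ell=\Gamma_0,\tag{10}$$

where $\xi_\ell$ is centered Gaussian. We do not need independence across frequencies. In a $U$-probe, each recorded $x_t$ has law $\mathcal N(0,\Gamma(U))$.

**Lemma 3.** The value $\Lambda_k=\max_U\lambda_{\min}(\Gamma(U))$ satisfies $\Lambda_k\ge\Lambda^*/8$.

*Proof.* Take an input $u$ from (3) and shift it by a uniformly random time, so that $\mathbb E\,x^u_t(x_t^u)^\top=\Gamma^u$ for all $t$. On $t\in[2k]$, expand

$$u_t/\sqrt2=\gamma\sum_\ell\operatorname{Re}(a_\ell e^{\mathrm j\omega_\ell t}).$$

Then $\mathbb E\|a\|^2\le1$, so $U_\ell=\mathbb E\,a_\ell a_\ell^{\mathsf H}$ is a design.

On this window, $e_t=x_t^u/\sqrt2-\bar x_t$ equals $\mathcal A^te_0$. By (6) and (9), $\mathbb E|e_0|_0^2\le4T^4$. Hence $\mathbb E\,e_te_t^\top\preceq\Gamma_0$ for $k\le t<2k$, and for these $t$,

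$$\tfrac12\Gamma^u\preceq2\,\mathbb E\,\bar x_t\bar x_t^\top+2\Gamma_0.$$

Averaging over these $t$ and applying Parseval's identity gives $\frac12\Gamma^u\preceq4(\Gamma(U)-\Gamma_0)+2\Gamma_0$. Therefore $\Gamma_w+\Gamma^u\preceq8\Gamma(U)$. ∎

We use two Gaussian estimates.

**(G1)** The sample second moment of at least $N_0$ i.i.d. centered Gaussian vectors in $\mathbb R^n$ lies between $\frac12$ and $2$ times their covariance, except with probability $e^{-3L}$ [17, Theorem 6.1]. We apply this at most $T$ times, so the total failure probability is at most $\delta/10$.

**(G2)** If $g_\ell$, $\ell\in[k]$, are centered Gaussian vectors with $\mathbb E\|g_\ell\|^2\le\sigma^2$, Jensen's inequality gives $\mathbb E\exp(\|g_\ell\|^2/(4\sigma^2))\le\sqrt2$. Hence $\max_\ell\|g_\ell\|^2\le4\sigma^2L$ holds in expectation, and also with probability at least $1-\delta/10$.

Applying (G1) to the real and imaginary parts of each $\xi_\ell$ gives

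$$\tfrac12S_\ell\preceq\hat S_\ell\preceq2S_\ell\ \text{ for all }\ell,\qquad\tfrac12\Gamma_0\preceq\hat\Gamma_0\preceq2\Gamma_0.\tag{11}$$

On this event $\mathbb E\|Z^\top P\xi_\ell\|^2\le4\nu_\ell$ in later probes. Thus the error of $\mathrm{Sweep}(Z)$ is centered Gaussian with

$$\mathbb E\|Z^\top P(\tilde G_\ell-G_\ell)\|_F^2\le4m\quad\text{for every }\ell.\tag{12}$$

The right side does not depend on the number of frequencies, which is the purpose of the allocation (8). For the estimate of Step 2, put $E_\ell=P(G_\ell-\hat G_\ell)$. Then (12) gives $\mathbb E\|E_\ell\|_F^2\le4n$. By (G2), except with probability $\delta/10$,

$$\max_\ell\|E_\ell\|^2\le16nL\le4h^2.\tag{13}$$

The estimate $\hat G$ is coarse. It serves only to reduce the variance and the Lipschitz constant of the measured gradients below.

### B. Convex input design from measured gradients

Given $M\in\mathbb R^{n\times n}$, the routine $\mathrm{Match}(M)$ seeks a design that makes $\operatorname{Tr}(M^\top\Gamma(U)^{-1}M)$ small. For $Y_\ell\in\mathbb C^{m\times n}$ and $Z\in\mathbb R^{n\times n}$, define

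$$\mathcal GY=\sum_\ell\operatorname{Re}(G_\ell Y_\ell),\qquad f(Y,Z)=\langle Z,P(\mathcal GY-M)\rangle.$$

Let $\mathcal S=\{(Y,Z):\|Y\|_1\le1,\ \|Z\|_F\le1\}$. On pairs $s=(Y,Z)$ we use the norm and dual norm

$$\|s\|^2=\|Y\|_1^2+\|Z\|_F^2,\qquad\|s\|_*^2=\max_\ell\|Y_\ell\|^2+\|Z\|_F^2.$$

Put $F=(\nabla_Yf,-\nabla_Zf)$, and define $\hat f$ and $\hat F$ by replacing $G$ with $\hat G$. The unknown part of $F$ is the linear map

$$(F-\hat F)(s)=\Big((E_\ell^{\mathsf H}Z)_\ell,\ -\sum_\ell\operatorname{Re}(E_\ell Y_\ell)\Big).\tag{14}$$

Under (13), its dual norm is at most $2h\|s\|$.

At a point $s\in\mathcal S$, we estimate (14) by $\zeta=(\zeta^Y,\zeta^Z)$ using $2m$ probes.

- Call $\mathrm{Sweep}(Z)$ and set $\zeta^Y_\ell=(\tilde G_\ell-\hat G_\ell)^{\mathsf H}PZ$.
- Take singular value decompositions $Y_\ell=\sum_i\sigma_{\ell i}\alpha_{\ell i}\beta_{\ell i}^{\mathsf H}$ and draw $(\ell,i)$ with probability $\sigma_{\ell i}$. Probe with the single amplitude $a_\ell=\alpha_{\ell i}$ and form $-\operatorname{Re}\big(P(\check x_\ell-\hat G_\ell\alpha_{\ell i})\beta_{\ell i}^{\mathsf H}\big)$. With the remaining probability, probe with $a=0$ and form the zero matrix. Let $\zeta^Z$ be the average of $m$ repetitions.

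Both parts are unbiased. Suppose (11) and (13) hold. By (12) and (G2), the first part has mean square error at most $16mL$. Each repetition in the second has second moment at most $\max_\ell(\|E_\ell\|^2+\operatorname{Tr}(PS_\ell P))\le18nL$. Hence $\Delta=\zeta-(F-\hat F)(s)$ satisfies, conditionally on the past,

$$\mathbb E\Delta=0,\qquad\mathbb E\|\Delta\|_*^2\le18h.\tag{15}$$

Let $\kappa=1+1/L$ and $\psi(s)=4L\|Y\|_\kappa^2+\frac12\|Z\|_F^2$. For $1<\kappa\le2$, the function $\frac12\|\cdot\|_\kappa^2$ is $(\kappa-1)$-strongly convex with respect to $\|\cdot\|_\kappa$ [18]. Moreover $\|Y\|_1\le e\|Y\|_\kappa$, since $Y$ has at most $km\le e^L$ nonzero singular values. Thus $\psi$ is $1$-strongly convex with respect to $\|\cdot\|$, and $0\le\psi\le5L$ on $\mathcal S$.

The routine $\mathrm{Match}(M)$ sets $\eta=1/(8h)$ and $\zeta_0=0$. For $r=1,\dots,R$, it chooses $s_r=(Y_r,Z_r)$ to minimize over $\mathcal S$ the function

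$$\Phi_r(s)=\frac{\psi(s)}\eta+\Big\langle\sum_{i=1}^{r-1}g_i+\zeta_{r-1}+\hat F(s_r),\,s\Big\rangle.\tag{16}$$

It then measures $\zeta_r$ at $s_r$ and sets $g_r=\hat F(s_r)+\zeta_r$. It returns the design $U_\ell=(\bar Y_\ell\bar Y_\ell^{\mathsf H})^{1/2}$, where $\bar Y$ is the average of the iterates.

Although $s_r$ appears in (16), it is well defined. Writing $(o^Y,o^Z)=\sum_{i<r}g_i+\zeta_{r-1}$, it is the unique saddle point on $\mathcal S$ of the known, strongly convex-concave function

$$\hat f(Y,Z)+\langle o^Y,Y\rangle-\langle o^Z,Z\rangle+\big(4L\|Y\|_\kappa^2-\tfrac12\|Z\|_F^2\big)/\eta.$$

We assume that these convex problems are solved exactly.

**Lemma 4.** Suppose that (11) and (13) hold and that some design $U^*$ satisfies $\operatorname{Tr}(M^\top\Gamma(U^*)^{-1}M)\le1$. Then, with conditional probability at least $1/2$, the output $U$ of $\mathrm{Match}(M)$ satisfies $\operatorname{Tr}(M^\top\Gamma(U)^{-1}M)\le C_1$.

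*Proof.* We relate designs to the game $f$, bound the regret of (16), and then take expectations.

*Part 1: Reformulation.* For every design $U$,

$$\operatorname{Tr}(M^\top\Gamma(U)^{-1}M)=\min\Big\{\|X'\|_F^2+\sum_\ell\|X_\ell\|_F^2:\ \Gamma_0^{1/2}X'+\sum_\ell\operatorname{Re}(G_\ell U_\ell^{1/2}X_\ell)=M\Big\},\tag{17}$$

with $X'$ real and $X_\ell$ complex. This is the minimum-norm formula, since the constraint map composed with its adjoint is multiplication by $\Gamma(U)$.

Take the minimizer for $U^*$ and set $Y_\ell^*=(U^*_\ell)^{1/2}X_\ell$. By Cauchy–Schwarz and (11),

$$\|Y^*\|_1\le1,\qquad\|P(\mathcal GY^*-M)\|_F\le\sqrt2.\tag{18}$$

For the output $U$, the singular value decomposition gives $\bar Y_\ell=U_\ell^{1/2}X_\ell$ with $\sum_\ell\|X_\ell\|_F^2=\|\bar Y\|_1\le1$. By (17) and (11),

$$\operatorname{Tr}(M^\top\Gamma(U)^{-1}M)\le1+2\|P(\mathcal G\bar Y-M)\|_F^2.\tag{19}$$

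*Part 2: Regret.* We follow the argument for optimistic methods in [13], [14]. Put $\phi_r=\zeta_r-\zeta_{r-1}$, so that $\Phi_r=\psi/\eta+\langle g_1+\dots+g_r-\phi_r,\cdot\rangle$. Fix $s\in\mathcal S$ and extend this formula by setting $s_{R+1}=s$ and $g_{R+1}=\phi_{R+1}=0$. For $r\le R$, strong convexity gives

$$\Phi_{r+1}(s_{r+1})\ge\Phi_r(s_r)+\tfrac1{2\eta}\|s_{r+1}-s_r\|^2+\langle g_{r+1}-\phi_{r+1}+\phi_r,s_{r+1}\rangle.$$

Sum these inequalities and use $\Phi_1(s_1)\ge\langle g_1-\phi_1,s_1\rangle$. Applying Young's inequality to $\langle\phi_r,s_r-s_{r+1}\rangle$ yields

$$\sum_{r=1}^R\langle g_r,s_r-s\rangle\le\frac{5L}\eta+\sum_{r=1}^R\Big(\eta\|\phi_r\|_*^2-\frac{\|s_{r+1}-s_r\|^2}{4\eta}\Big).$$

Let $\Delta_r$ be the error of $\zeta_r$, and set $s_0=0$ and $\Delta_0=0$. By (14),

$$\|\phi_r\|_*^2\le3\|\Delta_r\|_*^2+3\|\Delta_{r-1}\|_*^2+12h^2\|s_r-s_{r-1}\|^2.$$

Since $12\eta h^2\le1/(4\eta)$, the last term is absorbed for $r\ge2$. For $r=1$ it contributes at most $1/(2\eta)$. Hence, for all $s\in\mathcal S$ simultaneously,

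$$\sum_{r=1}^R\langle g_r,s_r-s\rangle\le\frac{6L}\eta+6\eta\sum_{r=1}^R\|\Delta_r\|_*^2.\tag{20}$$

*Part 3: Conclusion.* We have $g_r=F(s_r)+\Delta_r$. For $s=(Y^*,Z)$, (18) gives

$$\langle F(s_r),s_r-s\rangle=f(Y_r,Z)-f(Y^*,Z_r)\ge f(Y_r,Z)-\sqrt2.$$

Insert this in (20), maximize over $Z$ and take expectations. The sum $\sum_r\langle\Delta_r,(Y^*,0)-s_r\rangle$ has mean zero. The remaining noise term is at most $\|\sum_r\Delta_r^Z\|_F$, whose mean is at most $\sqrt{18hR}$ by (15). Therefore

$$\mathbb E\|P(\mathcal G\bar Y-M)\|_F\le\sqrt2+\frac{6L}{\eta R}+108\eta h+\sqrt{18h/R}\le70.$$

With probability at least $1/2$ this norm is at most $140$, and (19) completes the proof. ∎

### C. Finite sample identification of ARX systems

**Theorem 1.** Fix $\delta\in(0,1/2]$. Algorithm 1 is admissible. Under Assumptions 1 and 2, its estimate satisfies (4), with a universal constant, with probability at least $1-\delta$.

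*Proof.* Admissibility was shown above. We work in the ideal experiment and assume that (13) and all applications of (G1) hold.

*Part 1: One guess has the right scale.* By (6) and (11),

$$1\le\Lambda_k/\lambda_0\le4(1+4\tau^2m)\le T^2\le2^{3L}.$$

Hence Step 3 tries some $\lambda\in[\Lambda_k/2,\Lambda_k]$. For this guess, a maximizer $U^*$ in Lemma 3 satisfies $\lambda\operatorname{Tr}(W_i\Gamma(U^*)^{-1})\le1$ in every round.

Call round $i$ *successful* if $\lambda\operatorname{Tr}(W_i\Gamma(U^i)^{-1})\le C_1$. By Lemma 4 and the Azuma–Hoeffding inequality, at least $J/4$ rounds are successful, except with probability $e^{-J/8}\le\delta/10$.

*Part 2: The average design is nearly E-optimal.* We have

$$0\preceq H_i\preceq I,\qquad H_i\preceq\hat\Gamma_i/\mu,\qquad H_i\succeq I-2\mu\Gamma(U^i)^{-1}.$$

A successful round therefore has $\operatorname{Tr}(W_iH_i)\ge1/2$. The Golden–Thompson inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give

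$$\operatorname{Tr}\exp\Big(-\sum_{i=1}^JH_i\Big)\le n\prod_{i=1}^J\big(1-\tfrac12\operatorname{Tr}(W_iH_i)\big)\le ne^{-J/16}\le e^{-J/32}.$$

Thus $\frac1J\sum_{i=1}^J\hat\Gamma_i\succeq\frac\mu{32}I$. The guess selected in Step 4 does at least as well. By (G1) and Lemma 3,

$$\lambda_{\min}(\Gamma(\bar U))\ge\mu/64\ge c\Lambda^*.$$

*Part 3: Least squares.* Let $V=\sum x_tx_t^\top$, summed over the recorded samples of Step 5, and let $V_0=kN\,\Gamma(\bar U)$. Applying (G1) at each of the $2k$ local times gives $V_0\preceq V\preceq4V_0$.

Condition on Steps 1–4. For a fixed unit vector $v$, the self-normalized inequality [19, Theorem 1] states that, with probability $1-\delta'$,

$$\Big\|(V_0+V)^{-1/2}\sum x_tw_t^\top v\Big\|^2\le\log\det(I+V_0^{-1}V)+2\log(1/\delta').$$

The determinant is at most $5^n$. Take a union bound over a $\frac12$-net of the unit sphere of size at most $5^{n_y}$, with $\delta'=5^{-n_y}\delta/2$. This yields

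$$\Big\|V^{-1/2}\sum x_tw_t^\top\Big\|^2\le C\big(n+\log(1/\delta)\big).$$

Since $\hat\theta_T-\theta^*=\Sigma_w^{1/2}(\sum w_tx_t^\top)V^{-1}$ and $kN\ge T/16$, the bound (4) follows. The failure probabilities, including that of Lemma 2, sum to less than $\delta$. ∎

**Remark 1.** The algorithm needs neither $\tau$ nor $\Sigma_w$. If an optimal design is supplied, Step 5 alone, with $N=N_0$, attains (4) for $T\ge C\tau(n+L)L$. The term $\tau m^2$ thus arises only from learning the input.

**Remark 2.** The proof uses only the recursion (2), the condition $\Gamma_0\succ0$ and a regression on $x_t$. It therefore also covers fully observed systems with a known input matrix, as in [2]. For the symmetric $d$-dimensional example of [2, Section 3], $\Gamma_0$ commutes with the state matrix, so $\tau\le\lceil(1-\rho)^{-1}\rceil$. The burn-in is then $d^2/(1-\rho)$ up to logarithms.

## IV. Worst-case examples

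### A. Arbitrary algorithms

**Theorem 2.** Let $p=q=1$, $n_y\ge\max\{m,2\}$, $\bar\tau\ge32$ and $\gamma^2\ge\bar\tau m$. Let $1\le T\le\bar\tau(n+m^2)$ and set

$$K=\sqrt{\bar\tau(n+m^2)/T}.$$

There is a covariance $\Sigma_w\succ0$ with $\|\Sigma_w\|=1$ that has the following property. For every admissible algorithm, even one that knows $\Sigma_w$ and $\bar\tau$, some stable system with $\tau\le\bar\tau$ satisfies

$$\mathbb P\Big[\|\hat\theta_T-\theta^*\|^2\ge cK\,\frac{n}{T\Lambda^*}\Big]\ge\frac12.\tag{21}$$

*Proof.* We draw the system at random from a family of cascades. In each cascade, the estimation error is governed by the excitation of the first block.

*Part 1: Construction.* Let $\tau_0=\lfloor\bar\tau/32\rfloor\ge\bar\tau/64$ and $\varrho=1-1/\tau_0$. Split the output into blocks of dimensions $d_1$ and $d_2$, and consider

$$\begin{aligned}y_t^{(1)}&=\varrho y^{(1)}_{t-1}+Bu_{t-1}+\sigma w_t^{(1)},\\ y_t^{(2)}&=\varrho y^{(2)}_{t-1}+Qy^{(1)}_{t-1}+w_t^{(2)}.\end{aligned}\tag{22}$$

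In both cases below, $d_2\ge n/4$. The minimal polynomial of $\mathcal A$ divides $z(z-\varrho)^2$. By Lemma 1, $\tau\le\bar\tau$ for all $B$ and $Q$.

Let $\bar v=CT\bar\tau/K$ with $C$ sufficiently large. Draw the entries of $Q$ independently from $\mathcal N(0,1/\bar v)$, independently of $B$. Put $V_1=\sum_{t<T}y_t^{(1)}(y_t^{(1)})^\top$. We will show:

- (a) $\lambda_{\min}(V_1)\le\bar v$ with probability at least $0.9$.
- (b) The drawn system has $\Lambda^*\ge c\bar\tau$ with probability at least $0.9$.

These two facts imply the theorem. Indeed, condition on $B$, the data and the private randomness. The likelihood depends on $Q$ only through the second line of (22). The rows of $Q$ are therefore independent Gaussian vectors with covariance $(\bar vI+V_1)^{-1}$.

On the event in (a), let $v$ be a unit eigenvector for $\lambda_{\min}(V_1)$, and let $\hat Q$ be the block of $\hat\theta_T$ that estimates $Q$. The entries of $(\hat Q-Q)v$ are independent Gaussians with a common variance of at least $1/(2\bar v)$. Shifting a centered Gaussian cannot increase the mass of a centered ball, and $\mathbb P[\chi_d^2\le d/100]\le0.1$ for all $d\ge1$. Hence $\|\hat\theta_T-\theta^*\|^2\ge d_2/(200\bar v)$ with conditional probability at least $0.9$.

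Together with (b), the event in (21) has probability at least $0.7$ under the prior. Some fixed system therefore satisfies (21).

To check (b), we test the covariance on vectors $(v_1,v_2,v_3)$, partitioned as $(y^{(1)},y^{(2)},u)$. The noise $w^{(2)}$ always contributes $\|v_2\|^2/(1-\varrho^2)\ge\tau_0\|v_2\|^2/2$.

*Part 2: The case $m^2\le Kn$.* Here $T\le2\bar\tau n/K$. Take $d_1=\lfloor n_y/2\rfloor\ge n/6$, $B=0$ and $\sigma=1$. The coordinates of $y^{(1)}$ are i.i.d. scalar Gaussian processes that the algorithm cannot influence.

Let $g=\lfloor T/d_1\rfloor+1$. Condition on the $d_1-1$ vectors $y^{(1)}_{ig-1}$, $1\le i<d_1$, and choose a unit vector $v$ orthogonal to them. The conditional mean of $y_t^{(1)}$ is a linear combination of these vectors, and its conditional covariance is a multiple of $I$. For $t<T$ this multiple is at most $g-1\le T/d_1$, because $t$ lies at most $g-1$ steps after a conditioning time or the time $-1$. Hence

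$$\mathbb E\lambda_{\min}(V_1)\le\mathbb E\,v^\top V_1v\le T^2/d_1\le12T\bar\tau/K,$$

and (a) follows from Markov's inequality.

For (b), the noise $w^{(1)}$ contributes

$$\sum_{t\ge0}\|\varrho^tv_1+t\varrho^{t-1}Q^\top v_2\|^2\ge\frac{\|v_1\|^2}{1-\varrho^4}\ge\frac{\tau_0}4\|v_1\|^2.$$

The first inequality follows by minimizing over the vector $Q^\top v_2$, using

$$\sum_tt\varrho^{2t-1}=\frac{\varrho}{(1-\varrho^2)^2},\qquad\sum_tt^2\varrho^{2t-2}=\frac{1+\varrho^2}{(1-\varrho^2)^3}.$$

The periodic input that cycles through $\gamma e_1,\dots,\gamma e_m$ contributes $\gamma^2\|v_3\|^2/m\ge\bar\tau\|v_3\|^2$. This proves (b).

*Part 3: The case $m^2>Kn$, claim (a).* Here $m>K$ and $T\le2\bar\tau m^2/K^2$. Take $d_1=1$, $\sigma^2=1/K$ and $B=b^\top$, where

$$b\sim\mathcal N(0,\beta I_m),\qquad\beta=1/(\gamma^2\bar\tau m).$$

Modify the algorithm to apply zero input from the first time at which its total energy would exceed $\mathcal E=20\gamma^2T$. This changes the trajectory with probability at most $1/20$.

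Given $Q$, the private randomness and $y_0,\dots,y_t$, the vector $b$ is Gaussian with some mean $\hat b_t$ and covariance

$$\Pi_t=\Big(\beta^{-1}I+K\sum_{i<t}u_iu_i^\top\Big)^{-1}.$$

The means form a martingale with $\mathbb E\|\hat b_T\|^2=\mathbb E\operatorname{Tr}(\beta I-\Pi_T)\le\beta^2K\mathcal E$. Since $u_t$ is determined by the conditioning variables, Doob's inequality gives

$$\mathbb E\sum_{t<T}(b^\top u_t)^2\le\mathcal E\,\mathbb E\Big[\max_{t\le T}\|\hat b_t\|^2+\beta\Big]\le\frac{20T}{\bar\tau}\Big(\frac{80KT}{\bar\tau m^2}+\frac1m\Big)\le\frac{CT}{\bar\tau K}.$$

The filter $1/(z-\varrho)$ has gain $\tau_0$, and the noise part of $y_t^{(1)}$ has variance at most $\tau_0/K$. Hence

$$\mathbb EV_1\le2\tau_0^2\,\mathbb E\sum_{t<T}(b^\top u_t)^2+2T\tau_0/K\le CT\bar\tau/K.$$

This bound does not depend on the prior of $Q$. Markov's inequality at level $1/20$ gives (a) for the unmodified algorithm.

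*Part 4: The case $m^2>Kn$, claim (b).* With probability at least $0.9$ we have $\|b\|^2\ge\beta m/100$. Let $\omega=\pi/(4\tau_0)$, and apply the signal

$$\tfrac\gamma{\sqrt2}(\cos\omega t+\cos2\omega t)$$

along $b/\|b\|$. Along each vector of an orthonormal basis of $b^\perp$, add a sinusoid of power $\gamma^2/(2m)$. Choose their frequencies to be distinct rational multiples of $\pi$ in $(\pi/2,3\pi/4)$. The input is periodic with power at most $\gamma^2$, and the contributions of different frequencies add.

Put $\chi(z)=\tau_0(z-\varrho)$. At the four points $z=e^{\pm\mathrm j\omega},e^{\pm2\mathrm j\omega}$, the values of $\chi$ have moduli in $[1,3]$ and mutual distances at least $1/2$. By Lagrange interpolation, for real $\alpha_i$ the signal along $b$ produces

$$\text{power at least }c\gamma^2\sum_{i=0}^3\alpha_i^2\quad\text{at the output of the filter }\sum_{i=0}^3\alpha_i\chi(z)^{-i}.\tag{23}$$

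The transfer function to $v_1y^{(1)}+v_2^\top y^{(2)}+v_3^\top u$ has this form, with $\alpha_0=v_3^\top b/\|b\|$ and $\alpha_1=\tau_0\|b\|v_1$. The other sinusoids do not affect $y$. In total the input contributes at least

$$c\gamma^2\big(\tau_0^2\|b\|^2v_1^2+\|v_3\|^2/m\big)\ge c\bar\tau\big(v_1^2+\|v_3\|^2\big).$$

This proves (b). ∎

For $\delta=1/4$ and any fixed constant in (4), Theorem 2 forces a worst-case burn-in of order $\bar\tau(n+m^2)$. Allowing an extra factor $\varphi$ on the right of (4), such as a logarithm, lowers this bound only by a factor of order $\varphi^2$.

### B. Designs based on a white noise pilot

Call an admissible algorithm *two-stage* if it first applies i.i.d. $\mathcal N(0,\frac{\gamma^2}mI)$ inputs up to a deterministic time $T_0\le T$. It then fixes all remaining inputs using the pilot data and private randomness. Its estimator is arbitrary and may use all the data.

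**Theorem 3.** Let $p=q=1$, $n_y\ge2m+1$, $\bar\tau\ge32$, $\gamma^2\ge\bar\tau m$ and $1\le K\le m$. If $1\le T\le\bar\tau^2m^2/K^2$, then the conclusion of Theorem 2 holds with this $K$ for all two-stage algorithms.

*Proof.* Add to the system of Part 3 above the $m$-dimensional block

$$y_t^{(0)}=\varrho y_{t-1}^{(0)}+u_{t-1}+w_t^{(0)}.$$

Replace $b^\top u_{t-1}$ by $b^\top y^{(0)}_{t-1}$, and take $\beta=1/(\gamma^2\bar\tau^3m)$. Then $d_2=n_y-m-1\ge n/4$. The minimal polynomial has degree at most $4$, so $\tau\le\bar\tau$. As before, it suffices to prove (a) and (b).

*Part 1: Claim (a).* Condition on $Q$, the pilot data, the private randomness and the whole sequence $w^{(0)}$. This determines every $y_t^{(0)}$. The conditional law of $b$ is Gaussian with covariance $(\beta^{-1}I+K\sum_{t<T_0}y^{(0)}_t(y_t^{(0)})^\top)^{-1}$. Its mean $\hat b$ satisfies

$$\mathbb E\|\hat b\|^2\le\beta^2K\,\mathbb E\sum_{t<T_0}\|y_t^{(0)}\|^2\le2\beta^2K\bar\tau\gamma^2T,$$

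because the pilot is white. Over the whole experiment, $\mathbb E\sum_{t<T}\|y_t^{(0)}\|^2\le4\bar\tau^2\gamma^2T$. The conditional mean of $\sum_{t<T}(b^\top y_t^{(0)})^2$ is at most $(\|\hat b\|^2+\beta)\sum_{t<T}\|y_t^{(0)}\|^2$.

Apply Markov's inequality to these three quantities and to the energy of the noise part of $y^{(1)}$. With probability at least $0.9$,

$$V_1\le CT\bar\tau\Big(\frac{KT}{\bar\tau^2m^2}+\frac1m+\frac1K\Big)\le\frac{CT\bar\tau}K.$$

*Part 2: Claim (b).* Use the input of Part 4 above, and let $v_0$ be the block of the test vector that belongs to $y^{(0)}$. Along $b$, (23) applies with

$$\alpha_0=v_3^\top b/\|b\|,\qquad\alpha_1=\tau_0v_0^\top b/\|b\|,\qquad\alpha_2=\tau_0^2\|b\|v_1.$$

On the event $\|b\|^2\ge\beta m/100$ we have $\gamma^2\tau_0^4\|b\|^2\ge c\bar\tau$.

Along a basis vector $e\perp b$, the transfer function is $v_3^\top e+v_0^\top e/(z-\varrho)$. At the chosen frequency, $1/(z-\varrho)$ has modulus at most $1$ and imaginary part bounded away from zero. The squared modulus of the transfer function is therefore at least $c\big((v_3^\top e)^2+(v_0^\top e)^2\big)$. Adding all contributions, including that of $w^{(2)}$, gives $\Lambda^*\ge c\bar\tau$. ∎

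## V. Conclusion

For stable Gaussian ARX systems, the E-optimal error rate can be reached up to a constant after $\tau(n_x+n_u^2)$ samples, up to logarithmic factors. In the regime of Theorem 2, no algorithm has a smaller worst-case burn-in. In the regime of Theorem 3, a single design from a white noise pilot needs order $\tau^2n_u^2$ samples.

The constants in Algorithm 1 are large, and it is meant to establish the threshold rather than to be run as stated. It remains open which logarithmic factors are necessary, and whether repeated certainty-equivalent design, with a suitable episode schedule, can attain the same threshold.
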